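# Tight Regret Bounds for Local Index Policies with Heterogeneous Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

With known variances $\sigma_i^2$ summing to $S$, the minimax regret of a $K$-armed bandit over $T$ rounds has order $\sqrt{TS}$. We ask whether this rate can be attained when each arm is scored using only its own rewards and its own variance. It cannot, and the smallest possible loss is a factor $(1+o(1))\sqrt{\log K}$. This follows from a complete class theorem: every such policy is dominated by a reweighted MOSS policy, up to a universal constant and on all variance profiles at once. For bonuses of the form $\sigma_i h(n_i)$, even with $h$ tuned to the whole profile, the best regret has order $\sqrt{T\sum_i\sigma_i^2\log(e\sigma_{\max}^2/\sigma_i^2)}$. Indices that rise with a shared clock also lose $\sqrt{\log K}$, whereas an index that is allowed to fall attains $\sqrt{TS}$ at every horizon.

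## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly picks one of $K$ arms and tries to earn almost as much as the best arm would. Most algorithms for this task give each arm a score, called its index, and play the highest score.

Index rules are attractive because they are modular. An advertising platform can score each ad from that ad's own record, and the scores meet only when the maximum is taken. If some ads are noisier than others, it is natural to keep this design and scale each exploration bonus by the ad's standard deviation.

The paper *Tight Regret Bounds in Multi-Armed Bandits with Heterogeneous Variances*, cited below as [TRB], does this for MOSS. Its aim is to keep the $\sqrt{KT}$ guarantee of MOSS while reaching the rate $\sqrt{T\sum_i\sigma_i^2}$. The target involves all the variances, but each index sees only one. We ask what can be achieved by *any* index with this restriction, which we call a local index.

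**Our Contribution.** We determine, up to a universal constant, which worst-case guarantees local indices can achieve across all variance profiles (Theorem 2). No continuity, monotonicity or symmetry of the index is assumed. The answer is governed by a truncated entropy of the variances, whose leading constant we also identify (Theorems 1 and 6).

One consequence is that the two aims of [TRB] are incompatible for local indices. Its two upper bounds fail as stated, although its minimax rate is correct (Corollary 3).

We then find the best regret of a bonus proportional to $\sigma_i$ on each fixed profile (Theorem 4). Finally, we show that a shared clock removes the loss, but only if indices can fall with time (Theorems 5 and 7).

**Related Works** For discounted Bayesian bandits with independent arms, a local index is exactly optimal (Gittins, 1979). For worst-case regret with equal variances, the local index MOSS is optimal up to a constant (Audibert & Bubeck, 2009). Our lower bounds show that locality stops being free once the variances differ.

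Our algorithms build on known ones. The confidence level $\log(T/n)$ goes back to Lai (1987), and arm-dependent versions of MOSS are due to Lattimore (2015a). The falling level $\log(T/t)$ is that of Optimally Confident UCB (Lattimore, 2015b), analyzed there for a common variance; see also Lattimore (2018). Theorem 5 extends that idea to unequal variances and unknown horizons.

Agrawal & Goyal (2017) prove a $\sqrt{KT\log K}$ lower bound for one algorithm, Gaussian Thompson sampling. Limitations of whole classes of indices are studied by Boone (2023) for sliding regret, and by Gore & Kalyanakrishnan (2026), who examine the roles of synchrony and global information. We know of no earlier characterization across variance profiles. An entropy of the variances also arises in top-$m$ identification (Zhou & Tian, 2022). Our use of the running minimum of an index follows Weber (1992).

## 2 Preliminary

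Let $T\ge K\ge2$. Arm $i$ has independent rewards $X_{i,1},X_{i,2},\dots\sim N(\mu_i,\sigma_i^2)$, independently of the other arms. We allow $\sigma_i=0$. Let $\hat\mu_{i,n}$ be the average of its first $n$ rewards, and let $n_i(t)$ count its pulls in rounds $1,\dots,t$. With an optimal arm $i^\star$, its mean $\mu^\star$, and $\Delta_i=\mu^\star-\mu_i$, define

$$\mathcal R_T=\sum_i\Delta_i\,\mathbb E[n_i(T)],\qquad W_\pi(\sigma)=\sup_{\mu\in[-1,1]^K}\mathcal R_T .$$

Thus $W_\pi(\sigma)$ is the worst-case regret of policy $\pi$ on the *profile* $\sigma=(\sigma_1,\dots,\sigma_K)$. Put

$$S=\sum_i\sigma_i^2,\qquad w_i=\sigma_i^2/S,\qquad H=\sum_i w_i\log(1/w_i).$$

Terms with $\sigma_i=0$ count as zero in such sums. We write $\log_+=\max\{0,\log\}$, $\mathbf 1$ for the all-ones vector and $e_i$ for the $i$th unit vector. The letters $c,C$ denote positive constants that depend only on their subscripts. Every policy satisfies (Lemma 10)

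$$W_\pi(\sigma)\ge c\min\{T,\;K+\sqrt{TS}\}.\tag{1}$$

A **local index policy** gives arm $i$, after $n\ge0$ pulls, the index

$$f_i(\sigma_i;X_{i,1},\dots,X_{i,n})\in[-\infty,\infty],$$

and plays the largest index, breaking ties by a fixed order of the labels. The functions $f_i$ need only be measurable in the rewards, and they may depend on $K$ and $T$. They may ignore $\sigma_i$, so indices that estimate their own variance are included.

## 3 Main Results

### 3.1 Regret of Local Index Policies

We replace the number $K$ in the MOSS index by an arm-dependent weight.

---

**Algorithm 1** MOSS$(m,\alpha)$

1. **Input:** horizon $T$, variances $\sigma_i^2$, weights $m_i\ge1$, and $\alpha>1$.
2. Sample every arm once.
3. In each later round, with current pull counts $n_i$, play a maximizer of
$$\hat\mu_{i,n_i}+\sigma_i\sqrt{\frac{\alpha}{n_i}\log_+\frac{T}{m_in_i}}.$$

---

This policy is local whenever each weight is a function $m_i(\sigma_i)$ of the arm's own variance. Define

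$$\Psi_m(\sigma)=\sqrt{T\sum_i\sigma_i^2\log_+\frac{S}{m_i\sigma_i^2}}.$$

**Theorem 1 (Regret of reweighted MOSS)** *For all means and variances, Algorithm 1 satisfies*

$$\mathcal R_T\le\sqrt\alpha\,\Psi_m(\sigma)+C_\alpha\Big(\sqrt{TS}+\sigma_{i^\star}\sqrt{m_{i^\star}T}\Big)+\sum_i\Delta_i .$$

A large weight makes an arm cheap to explore, but costly when that arm is the best. Up to constants and the term $\sum_i\Delta_i$, three choices give the following bounds.

| Weight $m_i$ | Regret bound | Local? |
|---|---|---|
| $K$, as in [TRB] | $\sigma_{\max}\sqrt{KT}$ | yes |
| $1$ | $\sqrt{TS(1+H)}$ | yes |
| $S/\sigma_i^2$ | $\sqrt{TS}$ | no |

The last row matches (1). Our main theorem says that no local index improves on the local members of this family.

**Theorem 2 (Complete class)** *There is a universal constant $C$ such that, for every local index policy $\pi$, there are functions $m_i:[0,\infty)\to[1,\infty)$ for which MOSS$(m,4)$ with weights $m_i(\sigma_i)$ satisfies*

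$$W_{\mathrm{MOSS}(m,4)}(\sigma)\le C\,W_\pi(\sigma)\qquad\text{for all }\sigma\in[0,\infty)^K.$$

**Proof sketch.** The weights can be read off from the performance of $\pi$. Set $m_i(0)=1$, and for $s>0$ put

$$b_i(s)=\inf\{W_\pi(\sigma'):\sigma_i'=s\},\qquad m_i(s)=\max\Big\{1,\frac{b_i(s)^2}{s^2T}\Big\}.\tag{2}$$

Then $\sigma_i\sqrt{m_iT}\le\sqrt{TS}+W_\pi(\sigma)$ by definition. The substance of the proof is that $\pi$ must also pay $\Psi_m(\sigma)$, which is Theorem 6 below.

**Corollary 3 (The price of locality)**

*(a) As $K\to\infty$, uniformly in $T\ge K^2$,*

$$\inf_{\pi\text{ local}}\ \sup_\sigma\ \frac{W_\pi(\sigma)}{K+\sqrt{TS}}=(1+o(1))\sqrt{\log K}.$$

*(b) Suppose $\pi$ is local and $W_\pi(\mathbf 1)\le A\sqrt{KT}$. For at least half of the labels $i$, every profile with $\sigma_i=1$ has $W_\pi(\sigma)\ge c_A\sqrt{KT}$.*

*(c) The known-variance algorithm of [TRB], which is MOSS$(K,4)$, has worst-case regret $\Theta(\min\{T,K+\sigma_{\max}\sqrt{KT}\})$ on every profile.*

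Part (b) says that a local index which is optimal for equal variances keeps its $\sqrt{KT}$ regret even when all the other arms become noiseless.

For $\sigma=(1,K^{-1/2},\dots,K^{-1/2})$ and $T=K^2$, part (c) exceeds the bound in Theorem 1 of [TRB] by a factor of order $\sqrt K$. The proof there produces a term $\sigma_{i^\star}\sqrt{KT}$, which cannot be absorbed into $\sqrt{TS}$. Appendix D gives a similar counterexample to its Theorem 2.

### 3.2 Regret when the Index is Tuned to the Profile

Call a policy **scaled** if its indices have the form

$$f_i(s;x_1,\dots,x_n)=s\,\phi(x_1/s,\dots,x_n/s)$$

for one function $\phi$. This includes every index $\hat\mu_{i,n}+\sigma_ih(n)$. We now let the designer choose $\phi$ after seeing the entire profile. Define

$$G=\sum_iw_i\log\frac{\sigma_{\max}^2}{\sigma_i^2},$$

which is the Shannon entropy of $w$ minus its min-entropy.

**Theorem 4 (Best scaled index on a given profile)** *Let $\sigma\in(0,\infty)^K$, $\varepsilon\in(0,1)$ and $T\ge\max\{K^2/S,\ SG\sigma_{\max}^2/\sigma_{\min}^2\}$. Then*

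$$(1-\varepsilon)\sqrt G-C_\varepsilon\ \le\ \inf_{\pi\text{ scaled}}\frac{W_\pi(\sigma)}{\sqrt{TS}}\ \le\ (1+\varepsilon)\sqrt G+C_\varepsilon .$$

At long horizons, a bonus $\sigma_ih(n)$ can therefore be rate-optimal exactly when $G$ is bounded. If one arm has variance $K/\log K$ and the rest have variance $1$, then $G\sim\log K$. This single profile makes every choice of $h$ lose the full factor $\sqrt{\log K}$.

**Proof sketch.** A scaled policy effectively gives all arms the same weight $m$. The noisiest arm prevents $m$ from being much larger than $S/\sigma_{\max}^2$, and at that value $\Psi_m=\sqrt{TSG}$.

### 3.3 Regret when the Arms Share a Clock

Sharing $S$ removes the loss. So does sharing the round number, although it carries no information about the instance.

---

**Algorithm 2** Sawtooth UCB

1. Sample every arm once.
2. Divide the later rounds into blocks of lengths $M=1,2,4,\dots$.
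3. At position $s\in\{1,\dots,M\}$ of a block, play a maximizer of
$$\hat\mu_{i,n_i}+8\sigma_i\sqrt{\frac{\log(eM/s)}{n_i}},$$
using all samples collected so far.

---

**Theorem 5 (A falling index is minimax optimal)** *For all means, variances and horizons, Algorithm 2 satisfies $\mathcal R_T\le C\sqrt{TS}+\sum_i\Delta_i$.*

**Proof sketch.** Early in a block the bonuses dominate the noise. With high probability, the optimal arm then has at least order $w_{i^\star}s$ samples by position $s$. Competition among the arms thus supplies the share $w_{i^\star}$ that no index is told.

## 4 Lower Bounds

The next result matches the leading constant of Theorem 1 as $\alpha\downarrow1$.

**Theorem 6 (Entropy lower bound)** *Let $\pi$ be local, with weights given by (2). For every profile and every $\varepsilon\in(0,1)$,*

$$W_\pi(\sigma)\ge(1-\varepsilon)\min\{T,\Psi_m(\sigma)\}-C_\varepsilon\sqrt{TS}.$$

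The proof has three steps. First, low regret on any one profile turns an arm's index into a sequential test, which rejects the arm when the index drops below a threshold. Second, this test rarely rejects a good arm, so it must be slow to reject a bad one. Third, we make the arm with the lowest threshold optimal. Once that arm has been rejected, it must wait for all the other tests to finish, and together they need more than $T$ samples.

Many standard indices use a clock, but grow while an arm waits. Call a policy **rising** if its indices $f_i(t,\sigma_i;X_{i,1},\dots,X_{i,n})$

- are nondecreasing in the round $t$;
- equal $+\infty$ when $n=0$;
- equal the observed reward when $\sigma_i=0$ and $n\ge1$.

The last condition expresses indices in units of reward. Some such normalization is needed, since $4t+\arctan f_i$ increases in $t$ for any $f_i$. The class contains the $\sigma_i$-scaled forms of UCB1 (Auer et al., 2002) and anytime MOSS (Degenne & Perchet, 2016), as well as the local versions of Algorithm 1.

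**Theorem 7 (Rising indices)** *For every $\varepsilon\in(0,1)$ there is $L_0$ with the following property. Let $T\ge K^2$, $m\ge1$ and $\log(K/m)\ge L_0$. If a rising policy has $W_\pi(e_i)\le\sqrt{mT}$ for all $i$, then*

$$W_\pi(\mathbf 1)\ge(1-\varepsilon)\sqrt{KT\log(K/m)}.$$

*In particular, Corollary 3(a) also holds for rising policies.*

Algorithm 2 meets every requirement of this class except monotonicity in $t$.

## 5 Conclusion

When variances differ, scoring each arm in isolation has an unavoidable cost. Reweighted MOSS describes the available trade-offs up to a constant, and the best uniform guarantee loses $(1+o(1))\sqrt{\log K}$. The loss disappears if the arms share the total variance, or share a clock along which their optimism can decrease.

Our lower bounds do not cover indices that are randomized afresh in every round, as in Thompson sampling. We leave open whether such policies admit a similar complete class theorem.

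## References

- [TRB] *Tight Regret Bounds in Multi-Armed Bandits with Heterogeneous Variances.* Manuscript.
- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *JACM*, 2017.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- V. Boone. The sliding regret in stochastic bandits. arXiv:2311.18437, 2023.
- R. Degenne and V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.
- J. Gittins. Bandit processes and dynamic allocation indices. *JRSS B*, 1979.
- A. Gore and S. Kalyanakrishnan. Local indices are not enough: synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
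- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015a.
- T. Lattimore. Optimally confident UCB. arXiv:1507.07880, 2015b.
- T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 2018.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.
- R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.
- R. Zhou and C. Tian. Approximate top-$m$ arm identification with heterogeneous reward variances. *AISTATS*, 2022.

## A Key Lemmas

When one arm is under discussion, $\mathbb P_\theta$ denotes probability when its mean is $\theta$. The first three lemmas are standard.

**Lemma 8 (Line crossing)** *Consider an arm with mean $\mu$ and variance $s^2>0$, and let $Z_n=n(\hat\mu_n-\mu)$ with $Z_0=0$. For all $\lambda,u,x>0$,*

$$\mathbb E\sup_{n\ge0}(Z_n-\lambda n)\le\frac{s^2}{2\lambda},\qquad \mathbb P(\exists n\ge u:\hat\mu_n-\mu\ge x)\le e^{-ux^2/(2s^2)}.$$

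*The same bounds hold for downward deviations.*

**Proof:** The process $\exp(2\lambda(Z_n-\lambda n)/s^2)$ is a martingale. Ville's inequality gives $\mathbb P(\exists n:Z_n\ge\lambda n+y)\le e^{-2\lambda y/s^2}$. Integrate over $y$ for the first bound. Take $\lambda=x/2$ and $y=ux/2$ for the second. $\square$

**Lemma 9 (Shifting a mean)** *Let an event $E$ be determined by the first $n$ rewards of an arm with variance $s^2>0$, together with the rewards of the other arms. Put $d=|\theta-\theta'|\sqrt n/s$. Then $|\mathbb P_\theta(E)-\mathbb P_{\theta'}(E)|\le d/2$. If $\mathbb P_\theta(E)\le e^{-z^2/2}$ and $z\ge d$, then $\mathbb P_{\theta'}(E)\le e^{-(z-d)^2/2}$.*

**Proof:** The first bound is Pinsker's inequality. For the second we may assume $0<d<z$. The likelihood ratio has $L^r$ norm $e^{(r-1)d^2/2}$. Apply Hölder's inequality with $r=z/d$. $\square$

**Lemma 10 (Minimax bound)** *Every policy satisfies (1).*

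**Proof:** We follow Theorem 3 of [TRB] and Chapter 15 of Lattimore & Szepesvári (2020). Suppose $S>0$, and relabel so that $\sigma_1$ is smallest. Then $S'=S-\sigma_1^2\ge S/2$. Take $\mu=\Delta e_1$ with $\Delta=\frac12\min\{1,\sqrt{S'/T}\}$.

Some $i\ne1$ with $\sigma_i>0$ has $\mathbb E n_i(T)\le T\sigma_i^2/S'$. Raising $\mu_i$ to $2\Delta$ gives a KL divergence of at most $2\Delta^2T/S'\le1/2$ between the two runs. Apply the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ to $E=\{n_1(T)\le T/2\}$. The two regrets sum to at least $e^{-1/2}T\Delta/4$.

For the term $K$, take $\mu=e_j$ with $j$ uniformly random. Until arm $j$ is first pulled, the run agrees with the run at $\mu=0$. With probability at least $1/2$, the arm is therefore missed in the first $\lfloor K/2\rfloor$ rounds. Hence $W_\pi(\sigma)\ge K/6$. $\square$

A **cut** is a downward-closed subset of $[-\infty,\infty]$. Any two cuts are nested. For a local policy and a cut $J$, let

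$$\tau_i(J)=\inf\{n\ge0:f_i(\sigma_i;X_{i,1},\dots,X_{i,n})\in J\}.$$

**Lemma 11 (An index contains a test)** *Let $\pi$ be local, and suppose $W_\pi(\sigma')\le b$ for some profile with $\sigma_i'=\sigma_i$. For $\eta\in(0,1/2]$ and $\delta\in(0,1]$, there is a cut $J$ such that*

$$\mathbb P_\delta(\tau_i(J)\le\eta T)\le\frac{4b}{\delta T},\qquad \mathbb P_{-\delta}(\tau_i(J)>\eta T)\le\frac{2b}{\eta\delta T}.\tag{3}$$

**Proof:** Use the profile $\sigma'$, give all other arms mean $0$, and put $n_0=\lfloor\eta T\rfloor$. To account for ties, compare pairs (index, label) lexicographically.

Let $a_n$ be the pair of arm $i$ after $n$ pulls. Let $c_1,c_2,\dots$ be the successive winning pairs when the policy is run with arm $i$ removed. An index changes only when its arm is pulled. The full run therefore merges these two lists, each round consuming the larger of their first unused entries.

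Consider the smallest of the $T+1$ entries $a_0,\dots,a_{n_0},c_1,\dots,c_{T-n_0}$. It can be consumed only after all the displayed entries of the other list. If it is an $a_n$, then $a_{n_0}$ cannot be consumed within $T$ rounds. If it is a $c_k$, the same holds for $c_{T-n_0}$. Writing $Y=\min_{n\le n_0}f_i(\sigma_i;X_{i,1},\dots,X_{i,n})$, we obtain

$$n_i(T)\le n_0\iff (Y,i)<\min_{k\le T-n_0}c_k .$$

The function $q(y)=\mathbb P((y,i)<\min_{k\le T-n_0}c_k)$ is nonincreasing and does not depend on $\mu_i$. Hence $J=\{y:q(y)\ge1/2\}$ is a cut. By independence, $\mathbb P(n_i(T)\le n_0)=\mathbb E q(Y)$, so

$$\mathbb P(Y\in J)\le2\,\mathbb P(n_i(T)\le n_0),\qquad \mathbb P(Y\notin J)\le2\,\mathbb P(n_i(T)>n_0).$$

At $\mu_i=\delta$, the event $n_i(T)\le n_0$ costs regret at least $\delta T/2$. At $\mu_i=-\delta$, its complement costs at least $\eta\delta T$. Both expected regrets are at most $b$. Since $\{Y\in J\}=\{\tau_i(J)\le\eta T\}$, this proves (3). $\square$

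**Lemma 12 (The tests outlast the horizon)** *Let $\mathcal A$ be a set of arms with positive variances. Let $0\le\ell_i\le\log(1/w_i)$ and $L=\sum_{i\in\mathcal A}w_i\ell_i$. Suppose that $\eta\in(0,1/4]$, $B\ge\eta^{-2}$ and $\eta\sqrt L\ge2\sqrt{2\log B}+1$. For each $i\in\mathcal A$, let $\tau_i$ be a stopping time of the rewards of arm $i$ with*

$$\mathbb P_\theta(\tau_i\le4Tw_i\ell_i/L)\le Be^{-\ell_i/2}.$$

*Fix $j\in\mathcal A$, and give the other arms of $\mathcal A$ a mean $\theta'$ with $|\theta-\theta'|\le(1-2\eta)\sqrt{SL/T}$. Then*

$$\mathbb P\Big(\sum_{i\in\mathcal A\setminus\{j\}}\tau_i<T\Big)\le\eta .$$

**Proof:** Put

$$a=\sqrt{2\log B},\qquad d_i=(\sqrt{\ell_i}-2a)_+,\qquad u_i=\frac{Tw_id_i^2}{(1-2\eta)^2L}\le\frac{4Tw_i\ell_i}{L}.$$

If $d_i>0$, then $\mathbb P_\theta(\tau_i<u_i)\le e^{-z^2/2}$ with $z=\sqrt{\ell_i-a^2}\ge d_i+a$. Also $|\theta-\theta'|\sqrt{u_i}/\sigma_i\le d_i$. Lemma 9 gives

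$$\mathbb P_{\theta'}(\tau_i<u_i)\le e^{-a^2/2}\le\eta^2.$$

If $d_i=0$, this event is empty.

All sums below run over $\mathcal A\setminus\{j\}$. Since $w_j\ell_j\le1$, the triangle inequality gives

$$\Big(\sum w_id_i^2\Big)^{1/2}\ge\sqrt L-1-2a\ge(1-\eta)\sqrt L.$$

Thus $U=\sum u_i\ge T/(1-2\eta)$. By Markov's inequality, $\sum u_i\mathbf 1\{\tau_i<u_i\}\le\eta U$ with probability at least $1-\eta$. On that event, $\sum\tau_i\ge(1-\eta)U\ge T$. $\square$

## B Proof of Theorem 1

If $S=0$, only the initial pulls incur regret. Assume $S>0$.

**Step 1: The optimism deficit.** We use the peeling method of the MOSS analysis. Write $s=\sigma_{i^\star}$ and $N=T/m_{i^\star}$, and set

$$D=\sup_{n\ge1}\Big(\mu^\star-\hat\mu_{i^\star,n}-s\sqrt{\alpha\log_+(N/n)/n}\Big)_+ .$$

We claim that $\mathbb ED\le C_\alpha s/\sqrt N$, and may assume $s>0$. By Lemma 8, the range $n\ge N$ contributes at most $s\sqrt{\pi/(2N)}$.

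Let $q=\sqrt\alpha$ and $u_k=Nq^{-k-1}$ for $k\ge0$. On the range $u_k\le n<qu_k$, the squared bonus is at least $s^2qk\log q/u_k$. By Lemma 8, the deficit on this range exceeds $x$ with probability at most $q^{-qk/2}e^{-u_kx^2/(2s^2)}$. Its expectation is therefore at most

$$s\sqrt{\frac{\pi q}{2N}}\;q^{-(q-1)k/2}.$$

These terms are summable because $q>1$, which proves the claim.

**Step 2: The last pull of each arm.** Let $k_i=n_i(T)-1$. If $k_i\ge1$, the index of arm $i$ was at least $\mu^\star-D$ at its last pull. Therefore

$$k_i\Delta_i\le k_iD+k_i(\hat\mu_{i,k_i}-\mu_i)+\sigma_i\sqrt{\alpha k_i\log_+\frac{T}{m_ik_i}}.\tag{4}$$

**Step 3: Summation.** The first terms of (4) sum to at most $TD$. By Lemma 8, the second terms have total expectation at most $\inf_{\lambda>0}\{\lambda T+S/(2\lambda)\}=\sqrt{2TS}$.

For the third terms, let $\ell_i=\log_+(1/(m_iw_i))$. Then $\log_+(T/(m_ik_i))\le\ell_i+Tw_i/k_i$. By Cauchy–Schwarz, their sum is at most

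$$\sqrt\alpha\sum_i\sigma_i\big(\sqrt{k_i\ell_i}+\sqrt{Tw_i}\big)\le\sqrt\alpha\big(\Psi_m+\sqrt{TS}\big).$$

The initial pulls add $\sum_i\Delta_i$. $\square$

## C Proof of Theorem 6

We isolate a statement that is also used for Theorem 4. Given weights $m_i\ge1$, write

$$\ell_i=\log_+\frac1{m_iw_i},\qquad L=\sum_iw_i\ell_i,\qquad\gamma=\sqrt{SL/T}=\Psi_m/T .$$

**Proposition 13** *For each $\eta\in(0,1/8]$ there is $L_\eta$ with the following property. Let $\pi$ be local, $L\ge L_\eta$ and $\gamma\le1$. Suppose each arm with $\sigma_i>0$ has a cut $J_i$ satisfying (3) with $\delta=\eta\gamma$ and $b=2\sigma_i\sqrt{m_iT}$. Then $W_\pi(\sigma)\ge(1-7\eta)\Psi_m$.*

**Proof:** Let $\mathcal A=\{i:\sigma_i>0,\ \ell_i>0\}$ and $\tau_i=\tau_i(J_i)$. For $i\in\mathcal A$ we have $b/(\delta T)=2e^{-\ell_i/2}/(\eta\sqrt L)$. If $L_\eta$ is large enough, (3) gives

$$\mathbb P_\delta(\tau_i\le\eta T)\le e^{-\ell_i/2},\qquad\mathbb P_{-\delta}(\tau_i>\eta T)\le\eta .$$

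Also $4Tw_i\ell_i/L\le4T/L\le\eta T$. So Lemma 12 applies with $\theta=\delta$ and $B=\eta^{-2}$.

Choose $j\in\mathcal A$ whose cut is smallest. Give arm $j$ mean $-\delta$, and give every other arm mean $\theta'=-(1-3\eta)\gamma$. Arm $j$ is optimal, and all other gaps equal $(1-4\eta)\gamma$. With probability at least $1-2\eta$,

$$\tau_j\le\eta T\qquad\text{and}\qquad\sum_{i\in\mathcal A\setminus\{j\}}\tau_i\ge T.$$

On this event, suppose arm $j$ receives pull number $\tau_j+1$ in some round $t\le T$. Its index is then maximal and lies in $J_j$. The index of each other $i\in\mathcal A$ therefore lies in $J_j\subseteq J_i$, which forces $n_i(t-1)\ge\tau_i$. These counts sum to at least $T$, a contradiction.

Hence $n_j(T)\le\eta T$ on the event, and

$$\mathcal R_T\ge(1-2\eta)(1-\eta)(1-4\eta)\gamma T\ge(1-7\eta)\Psi_m.\qquad\square$$

To prove Theorem 6, take $\eta=\varepsilon/8$. For $\sigma_i>0$, definition (2) gives $b_i(\sigma_i)<2\sigma_i\sqrt{m_iT}$. Lemma 11 therefore supplies the required cuts for any $\delta\in(0,1]$.

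If $\Psi_m>T$, increase the weights continuously until $\Psi_m=T$. This only weakens (3). If now $L\ge L_\eta$, apply Proposition 13. Otherwise $\Psi_m\le\sqrt{L_\eta TS}$, and the theorem is trivial with $C_\varepsilon=\sqrt{L_\eta}$. $\square$

## D Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2:** Use the weights (2), so that $\sigma_i\sqrt{m_iT}\le\sqrt{TS}+W_\pi(\sigma)$ for every $i$. Regret never exceeds $2T$, so Theorems 1 and 6 give

$$\begin{aligned}W_{\mathrm{MOSS}(m,4)}(\sigma)&\le C\min\big\{T,\ \min\{T,\Psi_m\}+K+\sqrt{TS}+W_\pi(\sigma)\big\}\\&\le C\,W_\pi(\sigma)+C\min\{T,K+\sqrt{TS}\}.\end{aligned}$$

Now apply (1). $\square$

**Proof of Corollary 3(a):** For $m_i=1$ we have $\Psi_m=\sqrt{TSH}\le\sqrt{TS\log K}$. Theorem 1 bounds the ratio by $\sqrt{\alpha\log K}+C_\alpha$ for every $\alpha>1$.

Conversely, suppose $\pi$ has ratio at most $\sqrt{\log K}$. Since $K\le\sqrt T$, we get $W_\pi(e_i)\le2\sqrt{T\log K}$, so $m_i(1)\le4\log K$. Also $\Psi_m(\mathbf 1)\le\sqrt{KT\log K}\le T$. Theorem 6 gives $W_\pi(\mathbf 1)\ge(1-o(1))\sqrt{KT\log K}$. Finally, $K+\sqrt{KT}=(1+o(1))\sqrt{KT}$. $\square$

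**Proof of Corollary 3(b):** Theorem 6 gives $\min\{T,\Psi_m(\mathbf 1)\}\le A'\sqrt{KT}$ with $A'=2(A+C_{1/2})$. If $T\le A'\sqrt{KT}$, then $K\ge\sqrt{KT}/A'$ and (1) suffices.

Otherwise $K^{-1}\sum_i\log_+(K/m_i(1))\le A'^2$. At least half of the labels then have $m_i(1)\ge Ke^{-2A'^2}$. For such a label and any profile with $\sigma_i=1$, (1) and (2) give

$$W_\pi(\sigma)\ge\max\{b_i(1),c\sqrt T\}\ge c\sqrt{m_i(1)T}\ge ce^{-A'^2}\sqrt{KT}.\qquad\square$$

**Proof of Corollary 3(c):** When $m_i=K$, the inequality $\log_+x\le x$ gives $\Psi_m\le\sqrt{TS}\le\sigma_{\max}\sqrt{KT}$. The upper bound follows from Theorem 1.

For the lower bound, relabel so that $\sigma_1=\sigma_{\max}$, which we may assume is positive. Let $x=\sigma_1\sqrt{K/T}$, $\mu=\min\{1,x\}e_1$ and $n=\lceil T/K\rceil$.

Apply Step 1 of Appendix B to arm 2 and its own mean. By Markov's inequality, its index always stays above $-Cx$ with probability at least $1/2$. Independently, $\hat\mu_{1,n}<-Cx$ with probability at least $c$, because $x\sqrt n/\sigma_1\le\sqrt2$. The bonus vanishes after $n$ pulls, so on both events $n_1(T)\le n\le2T/3$. The regret is thus at least $cT\min\{1,x\}$. The term $K$ comes from (1). $\square$

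**The unknown-variance algorithm of [TRB].** Take $\sigma=e_1$, $T=K^2$ and $\mu=K^{-1/2}e_1$, with $K$ large. Under Algorithm 2 of [TRB], the noiseless arms always have nonnegative indices. After $K$ pulls, the index of arm 1 equals $\hat\mu_{1,K}$, which is negative with probability greater than $0.15$. The regret is therefore at least $0.15(K^2-K)/\sqrt K$, whereas Theorem 2 of [TRB] would give $O(K\log K)$.

## E Proof of Theorem 4

For the upper bound, apply Theorem 1 with $m_i=S/\sigma_{\max}^2$ and $\alpha=(1+\varepsilon)^2$. This policy is scaled. It has $\Psi_m=\sqrt{TSG}$ and $\sigma_i\sqrt{m_iT}\le\sqrt{TS}$, and $\sum_i\Delta_i\le2K\le2\sqrt{TS}$.

For the lower bound, let $\pi$ be scaled. We may assume $G\ge1$ and $W_\pi(\sigma)\le\sqrt{TS(1+G)}$. Give all arms the weight $m=(1+G)S/\sigma_{\max}^2$, so that $W_\pi(\sigma)\le\sigma_{\max}\sqrt{mT}$. In the notation of Appendix C,

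$$G-\log(1+G)\le L\le G,\qquad\text{and hence}\qquad\sqrt L\ge\sqrt G-1 .$$

Let $\eta=\varepsilon/8$, $\delta=\eta\gamma$ and $r_i=\sigma_i/\sigma_{\max}$. The assumption on $T$ gives $\gamma\le r_i\le1$.

Apply Lemma 11 to the noisiest arm, with $\delta/r_i$ in place of $\delta$, to obtain a cut $J$. Multiplying that arm's rewards by $r_i$ produces an arm with variance $\sigma_i^2$ and mean $\pm\delta$. Because $\pi$ is scaled, the indices are also multiplied by $r_i$. The cut $r_iJ$ therefore satisfies (3) for arm $i$, with $b=r_iW_\pi(\sigma)\le\sigma_i\sqrt{mT}$.

If $L\ge L_\eta$, Proposition 13 gives $W_\pi(\sigma)\ge(1-\varepsilon)(\sqrt G-1)\sqrt{TS}$. Otherwise the claim is trivial with $C_\varepsilon=\sqrt{L_\eta}+1$. $\square$

## F Proof of Theorem 5

We may assume $S>0$. It suffices to bound the expected regret of a block of length $M$ by $C\sqrt{SM}$, since the blocks that start by round $T$ then contribute at most $C\sqrt{ST}$.

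Let $g(s)=8\sqrt{\log(eM/s)}$. At position $s$, let $i_s$ be the chosen arm and $k_s\ge1$ its number of earlier pulls. The pairs $(i_s,k_s)$ are distinct. If $\hat\mu^\star(s)$ is the current empirical mean of the optimal arm, the selection rule gives

$$\Delta_{i_s}\le\frac{g(s)\sigma_{i_s}}{\sqrt{k_s}}+(\hat\mu_{i_s,k_s}-\mu_{i_s})+(\mu^\star-\hat\mu^\star(s)).\tag{5}$$

**Step 1: Bonuses and overestimation.** By Cauchy–Schwarz, $\sum_{s\le r}\sigma_{i_s}/\sqrt{k_s}\le2\sqrt{Sr}$ for every $r$. Since $g$ decreases, summation by parts bounds the sum of the first terms of (5) by $2\sqrt S\sum_sg(s)/\sqrt s\le C\sqrt{SM}$.

The second terms sum to at most $\lambda M+\sum_{i,n}(\hat\mu_{i,n}-\mu_i-\lambda)_+$. This has expectation at most

$$\lambda M+\sum_i\int_\lambda^\infty\sum_{n\ge1}e^{-nx^2/(2\sigma_i^2)}\,dx\le\lambda M+\frac{2S}\lambda .$$

Take $\lambda=\sqrt{S/M}$.

**Step 2: The optimal arm keeps pace.** The third term vanishes if $\sigma_\star:=\sigma_{i^\star}$ is zero. Otherwise define, for $k\ge0$,

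$$M_k=2^k\lceil257S/\sigma_\star^2\rceil,\qquad V_k=\sup_{n\ge2^k}(\mu^\star-\hat\mu_{i^\star,n})_+ .$$

Lemma 8 gives $\mathbb EV_k^2\le2\sigma_\star^22^{-k}\le CS/M_k$. Stage $k$ consists of the positions $M_k<s\le2M_k$.

Fix $k$ with $2M_k\le M$. Put $\beta=g(2M_k)$ and $h=\beta\sigma_\star2^{-k/2}/4$. Throughout the stage, $\beta\le g(s)\le\sqrt2\beta$. Let $Q_i$ be the last $n$ with $\hat\mu_{i,n}-\mu_i\ge h/2$, or $0$ if there is none. Define

$$E_k=\Big\{V_k\le h,\quad\sum_iQ_i\le8S\beta^2/h^2\Big\}.$$

For $\sigma_i>0$, Lemma 8 shows that $\xi_i=h^2Q_i/(8\sigma_i^2)$ satisfies $\mathbb P(\xi_i\ge y)\le e^{-y}$. By convexity, $\mathbb E\exp(\frac12\sum_iw_i\xi_i)\le2$. Consequently,

$$\mathbb P(E_k^c)\le e^{-\beta^2/32}+2e^{-\beta^2/2}\le3(M_k/M)^2 .$$

We claim that on $E_k$, if the optimal arm starts the stage with at least $2^k$ pulls, it ends with at least $2^{k+1}$. If not, its index is at least $\mu^\star-h+2\sqrt2h\ge\mu^\star+h$ throughout the stage. Every chosen pair $(i,n)$ then satisfies

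$$\hat\mu_{i,n}-\mu_i+\sqrt2\beta\sigma_i/\sqrt n\ge h.$$

So either $n\le Q_i$ or $n\le8\beta^2\sigma_i^2/h^2$. There are at most $16S\beta^2/h^2=256\cdot2^kS/\sigma_\star^2<M_k$ such pairs. The stage has $M_k$ rounds, which is a contradiction.

**Step 3: Underestimation.** The third term of (5) is always at most $V_0$. In stage $k$, it is at most $V_k$ if $E_0,\dots,E_{k-1}$ all hold. Otherwise it is at most $V_j$, where $E_j$ is the first of these events to fail. Its expected sum over the block is therefore at most

$$\min\{M,M_0\}\,\mathbb EV_0+\sum_{k:M_k<M}M_k\,\mathbb EV_k+M\sum_{k:2M_k\le M}\sqrt{\mathbb EV_k^2\;\mathbb P(E_k^c)}.$$

This is at most $C\sqrt{SM}+C\sum_{k:M_k<M}\sqrt{SM_k}\le C\sqrt{SM}$. $\square$

## G Proof of Theorem 7

Put $\eta=\varepsilon/20$, $L=\log(K/m)$, $\gamma=\sqrt{KL/T}\le1$ and $\delta=\eta\gamma$. Define

$$p=\frac{\sqrt{mT}}{\delta T}=\frac{e^{-L/2}}{\eta\sqrt L},\qquad t_1=\Big\lfloor\frac{\eta^3T}{L}\Big\rfloor,\qquad t_2=\lfloor(1-2\eta)T\rfloor,\qquad \nu=\Big\lfloor\frac{\eta^2}{\gamma^2}\Big\rfloor .$$

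We have $K\ge e^L$ and $T\ge K^2$. For large $L_0$, it follows that

$$t_1\ge\frac{\eta^3T}{2L}\ge\frac{8T}K,\qquad K\le\eta T,\qquad t_2-\nu\ge\frac T2,\qquad 2p+\frac p\eta\le\eta .$$

Write $I_i(t,n)=f_i(t,1;X_{i,1},\dots,X_{i,n})$ and $\theta'=-(1-4\eta)\gamma$.

**Step 1: The tests.** Let $\tau_i=\inf\{n:I_i(t_1,n)<\delta\}$. Run the policy on the profile $e_i$, with $\mu_i=2\delta$ and all other means equal to $\delta$. The other indices are always at least $\delta$, so monotonicity gives $n_i(t_1)\le\tau_i$. The regret assumption yields

$$\mathbb P_{2\delta}(\tau_i\le t_1/2)\le2pT/t_1\le4\eta^{-4}\sqrt L\,e^{-L/2}.$$

Apply Lemma 12 to the profile $\mathbf 1$, with $\ell_i=L$, $\theta=2\delta$ and $B=4\eta^{-4}\sqrt L$. Its hypotheses hold for large $L_0$. For each $j$, if the other arms have mean $\theta'$, then $\sum_{i\ne j}\tau_i\ge T$ with probability at least $1-\eta$.

**Step 2: A late drop of the index.** Fix $j$, and run the policy on the profile $e_j$ with all other means equal to $0$. The regret assumption gives

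$$\mathbb P_\delta(n_j(t_2)\le\nu)\le2p,\qquad\mathbb P_{-\delta}(n_j(T)>\eta T)\le p/\eta .$$

The first event depends only on the first $\nu$ rewards of arm $j$. By Lemma 9, its probability at mean $-\delta$ is at most $2p+\eta$. At that mean, we thus have $\nu<n_j(t_2)\le n_j(T)\le\eta T$ with probability at least $1-2\eta$.

There are at least $2\eta T$ rounds after $t_2$. On the last event, at most $\eta T$ of them go to arm $j$, and fewer than $\eta T$ are first pulls of other arms. In some round, the winning index therefore equals $0$. By monotonicity, the event

$$F_j=\{\exists n\in(\nu,\eta T]:I_j(t_2,n)\le0\}$$

has $\mathbb P_{-\delta}(F_j)\ge1-2\eta$. This event depends only on the rewards of arm $j$.

**Step 3: Choice of the optimal arm.** On the profile $\mathbf 1$ with all means $\theta'$, choose $j$ with $\mathbb En_j(t_1)\le t_1/K$. Markov's inequality gives

$$\mathbb P(n_j(t_1)>\nu)\le\frac{t_1\gamma^2}{K\eta^2}\le\eta .$$

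Now raise $\mu_j$ to $-\delta$. By Lemma 9, this probability is still at most $2\eta$.

**Step 4: Conclusion.** In the resulting instance, with probability at least $1-5\eta$, we have $n_j(t_1)\le\nu$, the event $F_j$ holds, and $\sum_{i\ne j}\tau_i\ge T$. Let $n$ witness $F_j$, and suppose arm $j$ receives pull number $n+1$ in a round $t\le t_2$.

Then $t>t_1$, and every index in round $t$ is at most $0$. By monotonicity, $I_i(t_1,n_i(t-1))\le0<\delta$ for each $i\ne j$. Hence $n_i(t-1)\ge\tau_i$ for all $i\ne j$, which is impossible because these counts sum to less than $T$.

So $n_j(t_2)\le\eta T$. All other arms have gap $(1-5\eta)\gamma$, and

$$W_\pi(\mathbf 1)\ge(1-5\eta)^2\gamma\,(t_2-\eta T)\ge(1-14\eta)\gamma T\ge(1-\varepsilon)\sqrt{KTL}.$$

For the final assertion, repeat the proof of Corollary 3(a), using this bound with $m=4\log K$. The upper bound carries over because MOSS$(1,\alpha)$ is rising. $\square$
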